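# Deleting Edges from Klee-Minty Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many edges must be removed from the $n$-dimensional Klee-Minty cube before its long decreasing paths disappear. The answer involves the binary entropy function $H$.

For fixed $0<\varepsilon<1/2$ one can delete an $\varepsilon$-fraction of the edges so that no decreasing path has more than $2^{(1-H(\varepsilon))n+o(n)}$ vertices. For small $\varepsilon$ this is optimal to first order. Whichever $\varepsilon$-fraction is deleted, for large $n$ a path with at least $2^{(1-(1+o(1))H(\varepsilon))n}$ vertices remains, where $o(1)$ tends to zero with $\varepsilon$.

We also show that $k$ deletions shorten the longest path by only $O(k)$ vertices. Superpolynomial paths survive the deletion of any fixed fraction below one half, and one half is best possible.

## 1 Introduction

A generic linear objective function orients the graph of a polytope, and a run of the simplex algorithm is a directed path in this graph. Klee & Minty [11] found deformed $n$-cubes in which one such path visits all $2^n$ vertices.

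This path is far from being the only long one. Gärtner, Henk & Ziegler [8] proved that a uniformly chosen path from the top to the bottom has exponential expected length, and they report Bousquet-Mélou's improvement to $\Omega(2^n)$. The RANDOM-EDGE rule nevertheless needs only $\Theta(n^2)$ expected steps from a random vertex [8] [3]. Counting paths does not tell us how firmly the long ones are built into the cube, since they might all depend on a small set of edges. The Hamiltonian path, for instance, uses less than a $2/n$-fraction of the $n2^{n-1}$ edges.

This suggests the **deletion problem**: "How short can all decreasing paths be made by forbidding a given fraction of the pivots?" Let $D_n(\varepsilon)$ be the least $D$ such that, after deleting at most $\varepsilon n2^{n-1}$ suitable edges, no decreasing path has more than $D$ vertices. Paths may start and end anywhere. Logarithms are to base 2, and
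$$H(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon).$$

For general acyclic digraphs this is the subject of depth reduction. Valiant's lemma [15] gives $D_n(\varepsilon)\le 2^{(1-\varepsilon)n+1}$. Digraphs that resist depth reduction were constructed by Erdős, Graham & Szemerédi [6] and by Schnitger [12], see also [4] [5]. These constructions use random graphs or expanders, whereas the halves of a Klee-Minty cube are joined by a single mirror matching. Random deletions from the undeformed cube are studied in [1]. We know of no earlier work on $D_n(\varepsilon)$.

Our main result determines the loss in the exponent asymptotically for small $\varepsilon$. It exceeds the loss in Valiant's lemma by a factor of about $\log(1/\varepsilon)$.

**Theorem 1.** (a) *For every fixed $0<\varepsilon<1/2$,*
$$D_n(\varepsilon)\le 2^{(1-H(\varepsilon))n+o(n)}.$$
(b) *For every $\eta>0$ there is an $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $n\ge n_0(\eta,\varepsilon)$,*
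$$D_n(\varepsilon)\ge 2^{(1-(1+\eta)H(\varepsilon))n}.$$

The number $1-H(\varepsilon)$ is the capacity of the binary symmetric channel. Indeed, in Section 3 we select the edges to delete by running Horstein's feedback code [9] backwards. Most of the work goes into part (b), which is proved in Section 4.

Two further results, proved in Section 5, describe the ends of the range.

**Theorem 2.** *After the deletion of any $k$ edges, a decreasing path with at least $2^n-288k$ vertices remains. For $k\le 2^{n-2}$ there are $k$ edges whose deletion leaves no such path with more than $2^n-2k$ vertices.*

**Theorem 3.** *For all $n\ge1$ and $0\le\varepsilon<1/2$,*
$$D_n(\varepsilon)>2^{(1-2\varepsilon)\sqrt n-1},\qquad\text{whereas}\qquad D_n(1/2)\le2 .$$

Thus almost half of all pivots have to be forbidden before every remaining path has polynomial length. We do not determine the exact exponent for any fixed $\varepsilon\in(0,1/2)$, and our lower bound is exponential in $n$ only for small $\varepsilon$.

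## 2 The Combinatorial Model

For $0<\theta<1/2$, the Klee-Minty program minimizes $x_n$ subject to $0\le x_1\le1$ and $\theta x_{i-1}\le x_i\le1-\theta x_{i-1}$ for $2\le i\le n$. Its vertices correspond to the vectors $x\in\{0,1\}^n$. The edge in direction $i$ leaves $x$ exactly if the bit $y_i:=x_i+\dots+x_n \bmod 2$ equals 1 [2] [8, Section 2].

Put $N=2^n$, and identify a vertex with the integer $v=\sum_i y_i2^{i-1}$. The digraph then has the following description.

> The vertices are $0,\dots,N-1$. Whenever $y_i=1$, there is an arc in direction $i$ that complements the bits $y_1,\dots,y_i$.

Arcs go from larger to smaller numbers, and $v\to v-1$ is an arc for every $v>0$. The symmetry $v\mapsto N-1-v$ reverses all arcs. A face spanned by a set $T$ of directions is again a Klee-Minty cube: restriction to the bits $(y_i)_{i\in T}$ is an order-preserving isomorphism.

**Two facts about intervals.** A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence, if marks are placed on some points, with repetitions allowed, the following holds.

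> $(*)$ If every interval $I$ of a family contains at least $\lambda|I|$ marks, then the size of the union is at most $2/\lambda$ times the number of marks in it.

The second fact builds on arguments from [6] and from sortedness testing [7]. Let $\prec$ be a transitive relation on a finite interval of integers. A pair $a<b$ is *broken* if $a\prec b$ fails. An interval $I$ is *crowded* if it contains at least $|I|^2/9$ broken pairs.

**Lemma 4.** *Every broken pair has an element that lies in a crowded interval.*

**Proof.** If $a<b$ is broken, every element between $a$ and $b$ is broken with one of them. By symmetry we may assume that at least half of $(a,b]$ is broken with $a$. Take the least $\ell\ge1$ such that at least half of $(a,a+\ell]$ is broken with $a$, and call these elements $c_1<\dots<c_k$.

By minimality, $c_t-a\ge2t-1$. So $[a,c_t)$ has at least $t$ elements other than $c_1,\dots,c_{t-1}$, and by transitivity each of them is broken with $c_t$. Thus $[a,a+\ell]$ contains at least $k(k+1)/2\ge(2k+1)^2/9\ge(\ell+1)^2/9$ broken pairs. □

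## 3 An upper bound from feedback coding

We construct a function with values in $[0,1]$ that drops substantially along most arcs. The maps below are the inverses of those in Horstein's scheme [9]. Shayevitz & Feder [13] analyze that scheme through these inverse maps.

**The maps.** Fix $0<p<\varepsilon$. Let $T_1$ be the increasing map that sends $[0,p]$ linearly onto $[0,\frac12]$ and $[p,1]$ linearly onto $[\frac12,1]$. Put $T_0(t)=1-T_1(1-t)$.

Let $t$ be uniform in $[0,1]$, and let $y$ be an independent fair bit. The slope $T_y'(t)$ is $1/(2p)$ with probability $p$, and $1/(2-2p)$ otherwise. Its logarithm therefore has mean $H(p)-1$. Given either slope, $T_y(t)$ is again uniform. Consequently, when we iterate with independent fair bits, the successive slopes are independent.

**The function.** Choose $\tau\in[0,1]$ uniformly. For a vertex $v$ with bits $y_1,\dots,y_n$, let $t_0(v)=\tau$ if $y_1=1$ and $t_0(v)=1-\tau$ otherwise, and put
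$$t_i(v)=T_{y_i}(t_{i-1}(v)).$$
For an arc $v\to w$ in direction $i$, induction gives $t_j(w)=1-t_j(v)$ for $j\le i$. The higher bits of $v$ and $w$ agree. So with $\Phi=T_{y_n}\circ\dots\circ T_{y_{i+1}}$ we get
$$t_n(v)-t_n(w)=\Phi(t_i(v))-\Phi(1-t_i(v)).$$

**Proof of Theorem 1(a).** Put $\gamma=n^{-1/6}$ and $\lambda=2^{-(1-H(p))n-n^{2/3}}$, and take a random arc $v\to w$ in direction $i$. Since $t_{i-1}(v)$ is uniform and $y_i=1$, we have $t_i(v)\ge\frac12+\gamma$ except with probability $p+O(\gamma)$.

By Chebyshev's inequality for the sum of the logarithmic slopes, the set $\{t:\Phi'(t)<\lambda\}$ has expected measure $O(n^{-1/3})$. Its measure is therefore at most $\gamma$, except with probability $O(\gamma)$. If neither exception occurs, then $t_n(v)-t_n(w)\ge\gamma\lambda$.

Hence for some $\tau$ this inequality fails for at most a fraction $p+O(\gamma)$ of all arcs. For large $n$ we may delete them all. A remaining path has at most $1+1/(\gamma\lambda)$ vertices. The claim follows because $p<\varepsilon$ was arbitrary. □

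## 4 The lower bound

Let $F$ be a set of at most $\varepsilon n2^{n-1}$ deleted arcs. Let $f(v)$ be the number of vertices of a longest remaining path from $v$, and let $D=\max f$. The function $f$ strictly decreases along every remaining arc, and we must show that it takes many values.

For each vertex and each order of magnitude, we form an interval from the values of $f$ at two vertices at about that distance below and above it. We show that these intervals are nested once a few are discarded. Then we count disjoint intervals.

Fix an integer $s\ge10$, and put
$$Q=2^s,\qquad r=\lfloor n/s\rfloor,\qquad L=\log(1/\varepsilon).$$
Implied constants depend only on $s$. We assume that $\varepsilon$ is small in terms of $s$, and that $n$ is large in terms of both.

**Runs.** The *run* of an arc $e$ in direction $i$ is the maximal string of zero bits $y_{i-1},y_{i-2},\dots$ of its tail. Let $\rho(e)$ be its length. At most a $2^{-t}$-fraction of all arcs have $\rho(e)\ge t$, so
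$$\sum_{e\in F}\rho(e)\le\lceil L\rceil|F|+n2^{n-1}\sum_{t>\lceil L\rceil}2^{-t}\le(L+2)\,\varepsilon n2^{n-1}.\tag{1}$$
This sum will account for the whole leading term.

**Scales and lines.** The numbers $b=0,\dots,r-1$ are called *scales*. The *$b$-position* of $v$ is $\lfloor v/Q^b\rfloor$, and the *digit* $d_b(v)$ is this position modulo $Q$. An arc *covers* the scale $b$ if its run contains all $s$ bits that make up $d_b$. An arc $e$ covers an interval of at most $\rho(e)/s$ scales.

The *$b$-line* of $v$ is the face through $v$ spanned by the directions greater than $sb$. It consists of the vertices congruent to $v$ or to $-1-v$ modulo $2Q^b$. It has exactly one vertex at each $b$-position, and the two residues alternate. Let $U_b(v)$ be the set of its vertices $w$ with $|w-v|\le Q^{b+3}$. Then $|U_b(v)|\le3Q^3$, and $w\in U_b(v)$ is equivalent to $v\in U_b(w)$.

**Definition 5.** An arc $u\to w$ is a *$b$-arc* if its direction lies in $\{sb+1,\dots,sb+s\}$, or if $2Q^b<u-w<4Q^b$. The scale $b$ is *damaged at $v$* if a deleted $b$-arc has an end in $U_b(v)$, or if $[v-Q^{b+3},v+Q^{b+3}]\not\subseteq[0,N-1]$.

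An arc is a $b$-arc for at most two scales. The number $\Delta$ of pairs $(v,b)$ with $b$ damaged at $v$ therefore satisfies
$$\Delta=O(|F|+N)=O(\varepsilon nN).\tag{2}$$

**Lemma 6.** *Let $b$ be undamaged at $v$. If $u>w$ lie in $U_b(v)$, with $d_b(u)\ne0$ and $d_b(w)\ne Q-1$, then $f(u)>f(w)$.*

**Proof.** Walk from $u$ to $w$ along the $b$-line, one position at a time. The step $P\to P-1$ is a $b$-arc unless $Q$ divides $P$. In that case the assumptions on the digits imply that the walk contains both $P+1$ and $P-2$. We replace the three steps between them by the arc $P+1\to P-2$, which is a $b$-arc. □

**Guards.** Let $b$ be undamaged at $v$. Consider the $Q$ vertices that lie $Q+1,\dots,2Q$ positions below $v$ on its $b$-line. A *lower guard* $g_b^-(v)$ is any one of the $Q-2$ among them whose digit $d_b$ is neither $0$ nor $Q-1$. An *upper guard* $g_b^+(v)$ is defined symmetrically. Thus
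$$Q^{b+1}<|v-g_b^\pm(v)|<3Q^{b+1}.\tag{3}$$
By Lemma 6, the interval
$$J_b(v)=[\,f(g_b^-(v)),\,f(g_b^+(v))\,]$$
is nonempty. The next two lemmas hold for every choice of guards.

**Lemma 7.** *Let $b$ and $b+1$ be undamaged at $v$. Let $w$ lie on the $b$-line of $v$, with $|w-v|\le2Q^{b+1}$ and with $b$ undamaged at $w$. Then $J_b(w)$ lies in the interior of $J_{b+1}(v)$.*

**Proof.** By symmetry it suffices to compare the lower ends. By (3), the vertices $10,11,12,13$ positions below $v$ on its $(b+1)$-line lie between $g_{b+1}^-(v)$ and $g_b^-(w)$. Consecutive ones have digits $d_b$ that add up to $Q-1$, and at most one has $d_{b+1}=0$. So one of them, say $z$, has $d_b(z)\ne Q-1$ and $d_{b+1}(z)\ne0$. Lemma 6 at the scales $b$ and $b+1$ gives $f(g_b^-(w))>f(z)>f(g_{b+1}^-(v))$. □

Two scales $b,c$ *clash at $v$* if $c$ is damaged at some vertex of $U_b(v)$, or $b$ is damaged at some vertex of $U_c(v)$. Scales that do not clash at $v$ are in particular undamaged at $v$. The mirror structure of the cube lets us compare them without using any scale in between.

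**Lemma 8.** *Suppose that $b<c$ do not clash at $v$. Then $f(g_b^-(v))>f(g_c^-(v))$, unless some deleted arc leaving $g_b^-(v)$ covers $c$.*

**Proof.** Write $x=g_b^-(v)$ and $z=g_c^-(v)$, and assume that the exception does not occur. If $d_c(x)\ne0$, put $x'=x$. Otherwise the arc from $x$ to the next lower vertex $x'$ of its $c$-line covers $c$, so it is not deleted. In both cases $f(x)\ge f(x')$ and $d_c(x')\ne0$, and the $c$-position of $x'$ is at most 4 below that of $v$.

On the $c$-line of $v$, choose vertices $v_1$ and $v_2$ lying $k_1$ and $k_2$ positions below $v$. We require that $k_1\ge10$ is odd, that $k_2\in[k_1+10,Q]$ is even, and that both digits $d_c$ lie in $[10,Q-10]$. Then $v_1\equiv-1-v$ and $v_2\equiv v$ modulo $2Q^c$. Hence the maps
$$\sigma(w)=v+v_1-w,\qquad \pi(w)=w+v_2-v$$
keep every vertex near $v$ on its own $c$-line, and so on its own $b$-line. The reflection $\sigma$ replaces $d_b$ by $Q-1-d_b$, while the translation $\pi$ preserves $d_b$.

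If $d_b(v)\ne0$, then
$$f(x')>f(\sigma x)>f(v_1)>f(z).$$
These inequalities are instances of Lemma 6 for the vertex and scale $(x,c)$, $(v_1,b)$ and $(v,c)$, respectively.

If $d_b(v)=0$, let $u$ be the next vertex above $v$ on its $b$-line, so that $d_b(u)=1$. Then
$$f(x')>f(\sigma x)>f(\sigma u)>f(\pi u)>f(v_2)>f(z),$$
by Lemma 6 for $(x,c)$, $(v_1,b)$, $(u,c)$, $(v_2,b)$ and $(v,c)$.

None of these pairs is damaged, because $x,u,v\in U_b(v)$ and $v_1,v_2\in U_c(v)$. □

**Nesting the intervals.** The next statement is the main step. The constant in (iii) is what makes Theorem 1 asymptotically sharp.

**Proposition 9.** *One can choose the guards, and for every vertex $v$ a set $S(v)$ of scales undamaged at $v$, such that*

(i) *$J_b(v)\subseteq J_c(v)$ for all $b<c$ in $S(v)$;*

(ii) *every maximal interval of scales outside $S(v)$ contains a scale damaged at $v$;*

(iii) $\displaystyle\sum_v\bigl(r-|S(v)|\bigr)\le\frac{2Q}{s(Q-2)}\sum_{e\in F}\rho(e)+O(L^{3/4}\varepsilon nN).$

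**Proof.** We construct sets $S^-(v)$ of undamaged scales on which $h(b):=f(g_b^-(v))$ decreases, and which satisfy (ii) and half the bound in (iii). Symmetry gives sets $S^+(v)$ for the upper guards, and we take $S(v)=S^-(v)\cap S^+(v)$.

*Step 1: a coarse decreasing sequence.* Call $c$ *low* at $v$ if $d_c(v)\le3$. By (3), the exception in Lemma 8 can occur only if $c$ is low.

Call $b$ *exposed* at $v$ if it lies in an interval $I$ of scales of which at least $|I|/18$ are damaged somewhere in $U_b(v)$. Damaged scales are exposed. If $b$ is exposed, then at least $|I|/(54Q^3)$ scales of $I$ are damaged at a single vertex $w\in U_b(v)$. Applying $(*)$ at each $w$ shows that there are $O(\Delta)$ exposed pairs $(v,b)$.

Let $B(v)$ consist of the scales that lie in no interval $I$ with more than $|I|/18$ low or exposed members. We claim that $h$ decreases on $B(v)$, whatever the guards are.

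For $b<c$, write $b\prec c$ if neither scale is low or exposed and $h(b)>h(c)$. Suppose an interval $I$ has $k$ low or exposed members. At most $k|I|$ broken pairs involve one of them. Every other broken pair clashes, by Lemma 8, and each unexposed scale is responsible for fewer than $|I|/18$ clashes within $I$. So a crowded interval has $k>|I|/18$, and Lemma 4 proves the claim.

*Step 2: cells.* Put $m=L^{3/4}$ and $M=L^{9/8}$. Declare each scale an *anchor* with probability $1/m$, using the same anchors for all vertices. Choose all lower guards uniformly at random. All these choices are independent.

The anchors in $B(v)$ are the *delimiters* of $v$, and the maximal intervals without a delimiter are its *cells*. We put all delimiters into $S^-(v)$. We also include every cell without a damaged scale. By Lemma 7, $h$ decreases across such a cell and its delimiters.

A cell $I$ with a damaged scale is discarded entirely in the following four cases. In each case we bound the expected total size of these cells, summed over $v$.

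1. *At least half of $I$ lies in $B(v)$.* The cell around a given damaged scale contains at most $2m$ elements of $B(v)$ in expectation. The total is at most $4m\Delta$.

2. *At least $|I|/144$ scales of $I$ are exposed.* The total is $O(\Delta)$.

3. *At least $|I|/144$ scales of $I$ are low, and $|I|>M$.* At a random vertex, scales are low independently with probability $4/Q\le1/256$. By Chernoff's bound the total is at most $Nr\sum_{t>M}t\,2^{-\kappa t}$ for an absolute constant $\kappa>0$. For small $\varepsilon$ this is at most $\varepsilon nN$.

4. *We have $|I|\le M$, and either $I$ lacks a delimiter on one side, or two of the anchors in $I$ and its delimiters clash at $v$.* The first alternative contributes at most $2MN$. There are $O(M\Delta)$ triples $(v,b,c)$ such that $b,c$ clash at $v$ and $0<c-b\le M+1$. Both scales are anchors with probability $m^{-2}$, so the second alternative contributes $O(M^2\Delta/m^2)$.

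By (2), the four totals add up to $O(L^{3/4}\varepsilon nN)$.

If cases 1 and 2 do not apply, then $(*)$ shows that more than $|I|/72$ scales of $I$ are low or exposed, and hence more than $|I|/144$ are low. So every cell not yet treated has length at most $M$. It therefore has two delimiters $p<q$, and no two anchors in $[p,q]$ clash.

*Step 3: the remaining cells.* In such an interval $[p,q]$, keep each anchor at which $h$ is smaller than at all earlier anchors of $[p,q]$. These include $p$. They also include $q$, by Lemma 8, because $q$ is not low.

Let $j<k$ be consecutive kept anchors. If no scale of $(j,k)$ is damaged, we keep all of $(j,k)$, which Lemma 7 permits. Otherwise we discard $(j,k)$. This completes the definition of $S^-(v)$. The function $h$ decreases on it, and (ii) holds.

Each discarded interval $(j,k)$ without an anchor is the anchor-free stretch around a damaged scale. These intervals have expected total size at most $2m\Delta$.

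Now suppose that $(j,k)$ contains anchors, and put $w=g_j^-(v)$. Each such anchor $a$ has $h(a)\ge h(j)$. By Lemma 8 it is covered by a deleted arc $e$ leaving $w$, and we say that $v$ *charges* $e$. Let $Z(e)$ be the interval of scales covered by $e$, extended on each side up to but excluding the next anchor. The sets $Z(e)$ of the charged arcs cover $(j,k)$, and
$$\mathbb E|Z(e)|\le\rho(e)/s+2m.$$

Given the anchors, the arc $e$ determines both $w$ and $j$. Indeed, $w$ is its tail. Since $d_j(w)\ne0$, no arc leaving $w$ covers $j$. So among the anchors below the scales covered by $e$, the anchor $j$ is the largest one not covered by a deleted arc leaving $w$.

At most $Q$ vertices $v$ can have $g_j^-(v)=w$, each with probability $1/(Q-2)$. Given the anchors, $e$ is thus charged at most $Q/(Q-2)$ times in expectation. The intervals in question therefore have expected total size at most
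$$\frac Q{Q-2}\sum_{e\in F}\Bigl(\frac{\rho(e)}s+2m\Bigr).$$
Adding all contributions, and fixing an outcome that is no worse than the expectation, gives half the bound in (iii). □

**Descents.** Fix guards and sets as in Proposition 9. By (i) we can choose for every vertex $v$ an integer $\varphi(v)\in[1,D]$ that lies in $J_b(v)$ for all $b\in S(v)$.

We count the values of $\varphi$ on a shifted grid. For an integer $\tau\in[0,2Q^r)$ put
$$t_b(v)=\lfloor(v+\tau)/(2Q^b)\rfloor\bmod Q.$$
Call this digit *central* if it lies in $[10,Q-11]$. The *$b$-group* of $v$ consists of the $Q$ integers obtained by varying this one digit of $v+\tau$ and subtracting $\tau$ again. They are congruent modulo $2Q^b$ and differ by less than $2Q^{b+1}$.

A scale $b$ is *active* at $v$ if there is an $a$ with $1\le a<b$ such that
$$t_a(v)\text{ is central}\qquad\text{and}\qquad\{a-1,\dots,b+1\}\subseteq S(v).\tag{4}$$
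For random $\tau$ the digits $t_b(v)$ are independent and uniform. A maximal interval of $S(v)$ then contains at most 4 inactive scales in expectation. By (ii) we can fix $\tau$ so that the number $A$ of inactive pairs $(v,b)$ satisfies
$$A\le\sum_v\bigl(r-|S(v)|\bigr)+4(\Delta+N).\tag{5}$$

A *descent* is a sequence of vertices $v_r,v_{r-1},\dots,v_0$ formed as follows. If $b$ is inactive at $v_{b+1}$, then $v_b=v_{b+1}$. Otherwise $v_b$ is any member of the $b$-group of $v_{b+1}$ at which $b$ is active.

**Lemma 10.** *Two different descents with the same first vertex end at vertices with different values of $\varphi$.*

**Proof.** We first show by induction on $b$ that every descent satisfies
$$\varphi(v_0)\in J_b(v_b)\qquad\text{whenever } b\in S(v_b).\tag{6}$$
If no scale below $b$ is active at $v_b$, then $v_0=v_b$ and (6) is clear. Otherwise let $a$ be the largest such scale. Then $v_{a+1}=v_b$, the scales $a$ and $a+1$ lie in $S(v_b)$, and $a\in S(v_a)$. The induction hypothesis, Lemma 7 and (i) give
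$$\varphi(v_0)\in J_a(v_a)\subseteq J_{a+1}(v_b)\subseteq J_b(v_b).$$

Now take two different descents $(v_a)$ and $(w_a)$ with $v_r=w_r$, and let $b$ be largest with $v_b\ne w_b$. For $a\le b$, call them *close at $a$* if $|v_a-w_a|\le6Q^{a+1}$. They are close at $b$.

Suppose that they are close at $a$. The numbers $v_a+\tau$ and $w_a+\tau$ lie in different aligned blocks of length $2Q^b$. So none of the digits $t_{a+1},\dots,t_{b-1}$ of $v_a$ is central. Moreover, some scale in $[a,b]$ is active at $v_a$, namely that of the most recent active step. Its central digit in (4) must have index at most $a$.

It follows that $a\ge1$ and $a-1\in S(v_a)$. Then also $a-1\in S(v_{a-1})$, since either $v_{a-1}=v_a$ or $a-1$ is active at $v_{a-1}$. The same holds for $w_{a-1}$.

In particular, the descents are not close at 0. So there is a $c<b$ such that they are close at $c+1$ but not at $c$, and $c\in S(v_c)\cap S(w_c)$. Say $v_c>w_c$. These vertices are congruent modulo $2Q^c$, and
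$$6Q^{c+1}<v_c-w_c\le7Q^{c+2}.$$
By (3) we have $g_c^-(v_c)>g_c^+(w_c)$, and both guards lie in $U_c(v_c)$. Lemma 6 shows that $J_c(v_c)$ and $J_c(w_c)$ are disjoint, and (6) finishes the proof. □

**Proof of Theorem 1(b).** Let $W_b(v)$ be the number of ways to complete a descent from $v_b=v$. Then $W_0=1$, and $W_r\le D$ by Lemma 10.

If $b$ is inactive at $v$, then $W_{b+1}(v)=W_b(v)$. Consider a $b$-group in which $b$ is active at $k\ge1$ members. This group lies inside $[0,N-1]$, because active scales are undamaged. At each of the $k$ members, $W_{b+1}$ is the sum of the $k$ values of $W_b$. By the inequality of the arithmetic and geometric means, the sum of $\log W_{b+1}-\log W_b$ over the group is at least
$$k\log k\ \ge\ ks-2(Q-k)\ =\ sQ-(s+2)(Q-k).$$
Summing over all groups and scales yields $N\log D\ge srN-(s+2)A$.

We insert (5), Proposition 9(iii), (1) and (2), and obtain
$$\log D\ \ge\ n-\Bigl(1+\frac2s\Bigr)\frac{Q}{Q-2}\,\varepsilon Ln-O(\varepsilon L^{3/4}n).$$
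Given $\eta$, choose $s$ so that the coefficient of $\varepsilon Ln$ is at most $1+\eta/2$. For small $\varepsilon$ the error term is at most $\eta\varepsilon Ln/2$. Since $\varepsilon L\le H(\varepsilon)$, the theorem follows. □

## 5 Very few and very many deletions

**Few deletions.** Here we use short paths that spread evenly over the arcs.

**Lemma 11.** *If $d$ arcs are deleted from an $m$-dimensional Klee-Minty cube, then at most $2^md$ pairs $u>v$ are no longer joined by a directed path.*

**Proof.** For $u>v$, let $T$ be the set of directions in which the cube vertices $u$ and $v$ differ. We define a path from $u$ to $v$ that uses each direction of $T$ once.

Let $i=\max T$, so that $u$ has $y_i=1$. If $T=\{i\}$, take the arc $u\to v$. Otherwise let $u'$ and $v'$ be the neighbors of $u$ and $v$ in direction $i$. A flip in direction $i$ reverses the order on the faces spanned by $T\setminus\{i\}$. So exactly one of $u>v'$ and $u'>v$ holds. In the first case take the path from $u$ to $v'$, followed by $v'\to v$. In the second case take $u\to u'$, followed by the path from $u'$ to $v$.

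Fix $T$ and an arc $e$ in a direction $j\in T$. If a path uses $e$, then $e$ is the first or the last arc of its subpath in the directions $T\cap[1,j]$. This leaves at most two possibilities for the subpath. The subpath determines the whole path, since each further direction $i$ is appended if the current subpath has $y_i=1$, and prepended otherwise. There are $2^{m-1}$ sets $T$ containing $j$, so at most $2^m$ paths use $e$. □

**Proof of Theorem 2.** Apply Lemma 4 to the relation of reachability after the deletion. The vertices outside all crowded intervals lie on a common path.

A crowded interval $I$ lies in an interval $\hat I$ with $|\hat I|<4|I|$ that is either the whole cube or the union of two consecutive aligned dyadic blocks of equal size. Two such blocks are parallel faces joined by an arc, so $\hat I$ is a face. If it contains $d$ deleted arcs, Lemma 11 gives $|\hat I|\,d\ge|I|^2/9$, and hence $d\ge|\hat I|/144$. Mark the tail of every deleted arc. By $(*)$, the intervals $\hat I$ cover at most $288k$ vertices.

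For the second statement, delete the arcs $N/2+t\to N/2-1-t$ with $0\le t<k$. A remaining path either stays in one half of the cube or misses the $2k$ middle vertices. □

**Almost half of the edges.** Let $K_{uv}=1$ and $K_{vu}=-1$ for each arc $u\to v$, with all other entries zero. Around each 2-face, three arcs point one way and the fourth points the other way. The two walks between opposite corners therefore cancel in $K^2$. Hence $K^2=-nI$, and the skew-symmetric matrix $K$ has norm $\sqrt n$. Orientations of the cube with this property appear in Tian [14], and the symmetric counterpart of $K$ is the matrix in Huang's proof of the sensitivity conjecture [10].

**Proof of Theorem 3.** Let $f$ and $D$ be as in Section 4, now for arbitrary $n$ and $\varepsilon<1/2$. In the following sum each remaining arc contributes $1$ and each deleted arc at least $-1$, so
$$\sum_{f(u)>f(v)}K_{uv}\ \ge\ (1-2\varepsilon)\,n2^{n-1}.$$

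Sort the pairs $(u,v)$ by the highest binary digit in which $f(u)-1$ and $f(v)-1$ differ. The pairs belonging to one digit form a union of products $X_j\times Y_j$, where all the sets $X_j,Y_j$ are disjoint. They contribute at most
$$\sqrt n\sum_j\sqrt{|X_j||Y_j|}\le\sqrt n\,2^{n-1}.$$
Thus $\lceil\log D\rceil\ge(1-2\varepsilon)\sqrt n$.

Finally, the cube is bipartite, and at most half of the arcs leave one of its two color classes. After these are deleted, no path has three vertices. □

Two questions remain open. Is $D_n(\varepsilon)$ exponential in $n$ for every $\varepsilon<1/2$? And is the exponent $1-H(\varepsilon)$ of Theorem 1(a) exact, at least for small $\varepsilon$?
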